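# Any One Positive Label Suffices for Sparse Linear Labels on Log-Concave Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training instance shows only one of its relevant labels. The existing theory of pseudo-labels for SPMLL asks that every relevant label of every instance have a chance of being shown. We remove this requirement for linear labels, when the features follow an unknown log-concave distribution conditioned on having at least one label. Suppose that all label frequencies and conditional co-occurrence rates are at most a constant $p<1/e$, and that the instances with any given label have at most $k$ labels on average. Then one linear program per label recovers every label with precision and recall $1-\epsilon$ from $\tilde O(e^{O(k)}d/(\pi\epsilon))$ examples, **even if an adversary chooses which relevant label is shown**. Here $d$ is the dimension and $\pi$ is the smallest label frequency. The threshold $1/e$ is sharp: above it, the labels can be unidentifiable. Below it, $e^{\Omega(k)}d/\epsilon$ examples can be necessary even for Gaussian features. Given more examples, a weighted version of the program also tolerates a small, dimension-independent fraction of adversarial annotation mistakes.

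## 1. Introduction

Multi-label learning predicts the whole set of labels relevant to an instance. Since complete label sets are expensive, single-positive multi-label learning (SPMLL) keeps just one relevant label per instance (Cole et al., 2021). A main attraction of SPMLL is that such data already exist. Multi-class datasets such as ImageNet record one category for images that often contain several (Yun et al., 2021).

Most SPMLL methods fill in the missing entries with *pseudo-labels*. Liu et al. (2023) asked when this can succeed and proposed two conditions. The first is that no pseudo-label is always wrong. The second is that every relevant label of every instance is reported with probability at least some $\tau>0$. They argued that when $\tau=0$, empirical risk minimization cannot learn the label that is never sampled.

The second condition can fail for the very datasets that motivate SPMLL. An annotator who always names the most prominent object has $\tau=0$ as soon as one image contains two objects. So does every other deterministic annotator. A label can then be hidden on a region containing almost all of its instances, and additional data reveal nothing about it there.

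We show that for sparse linear labels on log-concave features, no condition on the choice of the annotator is needed. We rely only on the fact that an instance with *exactly one* relevant label leaves the annotator no choice. The learner is not told which instances these are, and it sees no negative annotation and no instance without labels. The contributions are as follows:

- Theoretically, we replace the condition on the annotator by a condition on the labels: frequencies and conditional co-occurrence rates should be below $1/e$. In the linear log-concave model, we prove learnability from every annotator under this condition. We also prove that $1/e$ cannot be increased, that exponential dependence on the number of labels per instance is unavoidable, and that our dependence on $d$ and $\epsilon$ is optimal up to logarithms.
- Algorithmically, we attain these bounds with a method named Centroid-Anchored Pseudo-label Estimation (CAPE). It solves one linear program per label and needs no class priors, label counts or fully labeled validation set. With one tuning parameter and more examples, it also withstands a small fraction of annotation mistakes.

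## 2. Related Work

Cole et al. (2021) introduced SPMLL together with losses that treat unannotated labels as down-weighted negatives. Later methods obtain pseudo-labels by label enhancement (Xu et al., 2022), entropy maximization (Zhou et al., 2022) or mutual information (Liu et al., 2023). Besides Liu et al. (2023), the closest theory is that of Cohen et al. (2024). They learn a finite class $\mathcal H$ to precision and recall $1-\epsilon$ from $O(\log|\mathcal H|/\epsilon)$ examples when the reported label is uniformly random. Learning with multiple correct answers also considers a single demonstrated label, but a prediction there is one valid answer rather than the whole set (Pour et al., 2026; Hanneke et al., 2026).

For one label, SPMLL resembles positive-unlabeled learning with instance-dependent selection (Bekker et al., 2019). Lee et al. (2026) learn from an imperfect reference distribution and positives drawn from the entire positive region. Diakonikolas et al. (2024) allow arbitrary one-sided corruption under a standard Gaussian, and compete with the best halfspace for the corrupted data. Diakonikolas et al. (2026) robustly learn single-label multiclass linear classifiers under log-concave distributions. Our model also involves truncation and self-selection, which have been studied for parametric distributions (Kontonis et al., 2019; Lee et al., 2024) and for known selection rules (Cherapanamjeri et al., 2023). None of these results recovers the label sets from an arbitrary annotator.

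Several of our ingredients have precedents. The loss is a variant of the biased SVM (Liu et al., 2003), and its normalization is in the spirit of anchored convex programs (Bahmani & Romberg, 2017). The constant $1/e$ is that of Grünbaum (1960). Lemma A.2 plays the role that the inequality of Šidák (1967) plays for Gaussian slabs. Its proof combines random thresholds, reminiscent of Håstad & Wigderson (2007), with the entropy bound for a log-concave density at its mean (see Bobkov & Madiman, 2011). The passage to samples follows the small-ball method (Mendelson, 2015), and the counting in Theorem 4.3 follows Long (1995).

## 3. Preliminaries

Throughout, $C$ denotes a sufficiently large universal constant that may change between occurrences. We write $r_+=\max(r,0)$ and take $\epsilon,\delta\in(0,1/2]$.

### 3.1. Multi-Label Learning

Let $\mu$ be an unknown probability measure on $\mathbb R^d$ with a log-concave density. Examples are Gaussians and uniform distributions on convex bodies. No margin, symmetry or isotropy is assumed. There are $c$ labels, defined by unknown non-constant affine functions $f_1,\dots,f_c$. Label $j$ is relevant to $x$ if $x$ lies in
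$$H_j=\{x:f_j(x)\ge0\}.$$

A dataset contains only instances with at least one label. Hence instances are drawn from
$$D=\mu(\cdot\mid U),\qquad U=H_1\cup\dots\cup H_c,$$
which is usually not log-concave. Let $\pi_j=D(H_j)>0$ be the frequency of label $j$, let $\pi=\min_j\pi_j$, and let $\mu_j=\mu(\cdot\mid H_j)=D(\cdot\mid H_j)$.

Predicted regions $\hat H_1,\dots,\hat H_c$ are called *$\epsilon$-accurate* if
$$\mu(\hat H_j\triangle H_j)\le\epsilon\,\mu(H_j)\quad\text{for every }j.\tag{1}$$
This implies $D(\hat H_j\triangle H_j)\le\epsilon\pi_j$. Every label then has precision and recall at least $1-\epsilon$, and the Hamming loss is at most $\epsilon\sum_j\pi_j/c$.

### 3.2. Single-Positive Multi-Label Learning

The training set is $\{(x_i,\gamma_i)\}_{i=1}^n$, where the $x_i$ are independent draws from $D$ and $\gamma_i\in\{1,\dots,c\}$. An annotation is *valid* if $x_i\in H_{\gamma_i}$ for all $i$. Nothing else is required. In particular, the annotator may inspect $\mu$, the true labels, the algorithm and the entire sample before choosing.

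## 4. Pseudo-Label Generation under an Arbitrary Annotator

This section gives a condition under which every valid annotation suffices, and then shows what cannot be improved.

### 4.1. Small Overlap Degree Condition

Define the *overlap degree* $p$ and the *label density* $k$ by
$$p=\max\Big\{\max_j\pi_j,\ \max_{i\ne j}\mu_j(H_i)\Big\},\qquad k=\max_j\sum_{i=1}^c\mu_j(H_i).\tag{2}$$
Here $\mu_j(H_i)$ is the probability of label $i$ given label $j$. The sum defining $k$ is the average number of labels on an instance that has label $j$. Both quantities depend only on the distribution of the true label sets. For $K\ge1$, put
$$n_0(K,\epsilon,\delta)=e^{CK}\,\frac{d+\log(1/\delta)}{\pi\epsilon}\,\log^2\frac1{\pi\epsilon}.\tag{3}$$

**Theorem 4.1.** *In the model of Section 3, suppose that $p<1/e$ and*
$$n\ge n_0\Big(\frac{4k}{1-ep},\epsilon,\delta\Big).$$
*With probability at least $1-\delta$ over the instances, the following holds for all valid annotations simultaneously. The output of CAPE (Algorithm 1 with $W=\infty$) is $\epsilon$-accurate, and for each $j$ at most $2\epsilon\pi_jn$ of its pseudo-labels for label $j$ are wrong.*

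Appendix A.1 contains the proof. The bound depends on the number of labels only through $\pi$ and $k$. It does not depend on $\mu(U)$, so the dataset may be an arbitrarily small part of the underlying population. The condition also allows heavy masking. If the labels are independent under $\mu$, an annotator can hide each label on all but an $e^{-\Omega(k-1)}$ fraction of its instances.

### 4.2. Sharpness of the Condition

The threshold in Theorem 4.1 is information-theoretic.

**Theorem 4.2.** *For every $p_0>1/e$ there are $\epsilon_0>0$, two problems in the model of Section 3 with overlap degree at most $p_0$, and a deterministic annotator valid for both, with the following property. For every $n$, every learner has $D(\hat H_1\triangle H_1)\ge\epsilon_0$ with probability at least $1/2$ on one of the two problems.*

Below the threshold, an arbitrary annotator can still force an exponential cost in the label density.

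**Theorem 4.3.** *Let $k\ge3$ and $d\ge10k$ be integers, and let $\epsilon\le1/C$. There is a family of problems with standard Gaussian $\mu$, overlap degree at most $1/4$, label density at most $k$ and $\pi\ge1/7$ with the following property. Suppose that the annotator always reports the relevant label of largest index. A learner that achieves $D(\hat H_1\triangle H_1)\le\epsilon$ with probability at least $2/3$ on every problem in the family needs*
$$n\ge\frac{e^{k/2}\,d}{C\epsilon}.$$

Appendices A.2 and A.3 contain the proofs. Thus for $p\le1/4$, $\pi\ge1/7$ and $k,d,\epsilon$ as above, the worst-case sample complexity is $e^{\Theta(k)}d/\epsilon$ up to logarithmic factors in $1/\epsilon$.

## 5. The CAPE Approach

For each label $j$, CAPE solves the following problem over affine functions $g$:
$$\min_g\ \sum_{i=1}^n g(x_i)_++W\sum_{i:\gamma_i=j}\big(-g(x_i)\big)_+\quad\text{subject to}\quad\frac1n\sum_{i=1}^ng(x_i)=-1.\tag{4}$$
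For $W=\infty$, the second sum is replaced by the constraints $g(x_i)\ge0$ whenever $\gamma_i=j$. In both cases Eq. (4) is a linear program with $O(n+d)$ variables and constraints. The first sum treats every instance as negative. The equality fixes the score at the centroid of the data, which rules out the all-positive predictor.

> **Algorithm 1** CAPE Algorithm
>
> **Input:** Training set $\{(x_i,\gamma_i)\}_{i=1}^n$ and a weight $W\in[1,\infty]$.
>
> **for** $j=1$ **to** $c$ **do**
> 1. Let $\hat f_j$ be any solution of Eq. (4), or $\hat f_j=-1$ if it is infeasible.
> 2. Set $\hat H_j=\{\hat f_j\ge0\}$ and $l_i^j=\mathbf 1(x_i\in\hat H_j)$ for all $i$.
>
> **end for**
>
> **Output:** The regions $\hat H_j$ and the pseudo-labels $l_i^j$.

To see why the choice of the annotator is harmless, take $W=\infty$ and scale $f_j$ to be feasible. The functions $\hat f_j$ and $f_j$ agree at the centroid of the data. Optimality forces $\hat f_j\le f_j$ at the centroid of the *true* positives of label $j$, whichever of them were reported. Hence $\hat f_j\le0$ where the segment between the two centroids crosses the true boundary.

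If neither centroid has a label other than $j$, the crossing point has none either. A hyperplane different from the true one must then cut off some instances whose only label is $j$. These were necessarily reported as $j$, so the constraints forbid this.

The difficulty is to show that such instances have substantial probability in high dimension, although many other labels compete for them. The next definition gives the relevant parameter.

**Definition 5.1.** (Interference) For a probability measure $\nu$, let
$$a_i(\nu)=\inf_{\lambda>0}\mathbb E_\nu(1+\lambda f_i)_+\in[0,1].$$
A problem has *interference at most $K$* if
$$\sum_{i}\frac{a_i(D)}{1-a_i(D)}\le K-1\qquad\text{and}\qquad\sum_{i\ne j}\frac{a_i(\mu_j)}{1-a_i(\mu_j)}\le K-1\ \text{ for every }j.$$

The number $a_i(\nu)$ is the buffered probability of exceedance (Mafusalov & Uryasev, 2018). The function being minimized is convex, with value $1$ and slope $\mathbb E_\nu f_i$ at $\lambda=0$. So $a_i(\nu)<1$ exactly when $\mathbb E_\nu f_i<0$. Interference is therefore finite exactly when *the centroid of $D$ has no label and the centroid of each $\mu_j$ has only label $j$*.

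**Theorem 5.2.** *In the model of Section 3, if the interference is at most $K$ and $n\ge n_0(K,\epsilon,\delta)$, then the conclusion of Theorem 4.1 holds.*

Appendix A.4 contains the proof. Finally, we allow mistakes. Draw $N$ raw instances from $\mu$. After seeing all of them, an adversary either discards each instance or gives it one label, and the learner receives those that were kept. A *mistake* is discarding an instance of $U$ or reporting an irrelevant label. This model also covers true labels that are only approximately linear. Let $\rho=\min_j\mu(H_j)$.

**Theorem 5.3.** *Let $\mu$ and the labels be as in Section 3.1, with interference at most $K$. Suppose that $W<\infty$, $N$ and $\eta\in(0,1]$ satisfy*
$$W\ge\frac{e^{CK}}\epsilon\log^2\frac1{\rho\epsilon},\qquad\eta\log\frac e\eta+\frac{d+\log(1/\delta)}N\le\frac{\rho^2}{CKW}.$$
*With probability at least $1-\delta$ over the raw instances, CAPE is $\epsilon$-accurate against every adversary that makes at most $\eta N$ mistakes.*

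Appendix A.5 contains the proof. For the smallest allowed $W$, the tolerated rate is $e^{-O(K)}\rho^2\epsilon$ up to logarithms, independently of $d$. When $p<1/e$, one may take $K=4k/(1-ep)$.

## 6. Conclusion

For linear labels on log-concave features, accurate pseudo-labels can be generated from any valid single-positive annotation when the overlap degree is below $1/e$. This threshold is sharp, and the worst-case cost of an arbitrary annotator is exponential in the label density. The results do not cover nonlinear labels, general feature distributions, or hierarchies in which one label implies another. We do not claim that the mistake rate in Theorem 5.3 is optimal.

## A. Appendix

We use four standard facts. In the first three, $Q$ has a log-concave density and $u\not\equiv0$ is affine.

**(F1)** (Prékopa, 1971) For convex sets $A,B$ and $s\in(0,1)$, $Q((1-s)A+sB)\ge Q(A)^{1-s}Q(B)^s$. Conditioning $Q$ on a convex set preserves log-concavity.

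**(F2)** (Borell, 1974) $\mathbb E_Q\exp\big(|u|/(C\,\mathbb E_Q|u|)\big)\le2$.

**(F3)** (Carbery & Wright, 2001) $Q(|u|\le r\,\mathbb E_Q|u|)\le Cr$ for $r>0$. Taking $r=Q(A)/(2C)$ shows that $\mathbb E_Q|u|\le C\,\mathbb E_Q\big[|u|\,\big|\,A\big]/Q(A)$ for every event $A$ of positive probability.

**(F4)** (Li et al., 2001) Let $\hat D$ be the empirical measure of $n\ge C(d\log(1/q)+\log(1/\delta))/q$ draws from $D$, where $q\le1/2$. For a class of sets of VC dimension at most $d+1$, with probability at least $1-\delta$ every member $A$ satisfies $|\hat D(A)-D(A)|\le\frac12\max(D(A),q)$.

### A.1. Proof of Theorem 4.1

We deduce the theorem from Theorem 5.2.

**Lemma A.1.** *Let $Q$ have a log-concave density.*

*(a) If $0<Q(H_i)<1$, there is $\lambda>0$ with $Q(f_i\ge r)\le Q(H_i)e^{-\lambda r}$ for all $r\in\mathbb R$.*

*(b) If $\nu=Q(\cdot\mid A)$ with $A\supseteq H_i$, then $a_i(\nu)\le e\,\nu(H_i)$.*

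*Proof.* The function $T(r)=Q(f_i\ge r)$ is continuous and non-increasing, and it is log-concave by (F1). In case (a), $\log T$ is finite near $0$ and lies below a supporting line at $0$, of slope $-\lambda\le0$. Since $T(-\infty)=1>T(0)$, we have $\lambda>0$.

For (b), this $\lambda$ gives
$$\mathbb E_\nu(1+\lambda f_i)_+=\int_{-1}^\infty\nu(\lambda f_i\ge r)\,dr\le\int_{-1}^\infty\frac{Q(H_i)}{Q(A)}e^{-r}dr=e\,\nu(H_i).$$
If $Q(H_i)=0$, let $\lambda\to\infty$ instead. If $Q(H_i)=1$, the claim is trivial. ∎

*Proof of Theorem 4.1.* Apply part (b) with $(Q,A)=(\mu,U)$ and with $(Q,A)=(\mu_j,\mathbb R^d)$. This gives $a_i(D)\le e\pi_i$ and $a_i(\mu_j)\le e\mu_j(H_i)$.

Let $Y$ be the number of labels of an instance from $D$. Then
$$(\mathbb EY)^2\le\mathbb EY^2=\sum_j\pi_j\mathbb E_{\mu_j}Y\le k\,\mathbb EY,$$
so $\sum_i\pi_i=\mathbb EY\le k$. Each sum in Definition 5.1 is therefore at most $ek/(1-ep)$. As $k\ge1$, the interference is at most $4k/(1-ep)$, and Theorem 5.2 applies. ∎

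### A.2. Proof of Theorem 4.2

Let $\mu$ be uniform on the simplex $\{x\in[0,\infty)^c:\sum_jx^j=c\}$, viewed as a convex body in $\mathbb R^{c-1}$. For $t\in(0,1]$, let $H_j=\{x^j\ge t\}$. The largest coordinate is always at least $1$. Hence $D=\mu$, and reporting the index of the largest coordinate is valid for every $t$. The law of the training set does not depend on $t$.

For $i\ne j$,
$$\mu(H_j)=(1-t/c)^{c-1},\qquad\mu(H_i\cap H_j)=(1-2t/c)^{c-1}\le\mu(H_j)^2.$$
So the overlap degree is $(1-t/c)^{c-1}$, which tends to $e^{-t}$ as $c\to\infty$.

Choose $t_0<1$ with $e^{-t_0}<p_0$, and then choose $c$ large. The problems $t=t_0$ and $t=1$ both have overlap degree at most $p_0$. Their regions $H_1$ differ on a set of some positive measure $2\epsilon_0$. Every output has error at least $\epsilon_0$ for one of the two problems, and the output has the same law in both. ∎

### A.3. Proof of Theorem 4.3

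Let $c=5k-4$ and $r=d-c\ge d/2$. Write $x=(x^1,\dots,x^c,x')$ with $x'\in\mathbb R^r$. For $\|w\|_2\le1/2$, take
$$H_1=H^w=\{x^1+w\cdot x'\ge1\},\qquad H_j=\{x^j\ge1\}\quad(j\ge2).$$
Under $\mu$ the labels are independent, with probabilities in $[0.158,0.186]$. The set $V=\bigcup_{j\ge2}H_j$ satisfies
$$1-\mu(V)\le0.842^{5(k-1)}\le\min(e^{-k/2},0.18).$$
The stated bounds on the overlap degree, label density and frequencies follow.

*Separation.* With probability at least $1/2$, we have $|w\cdot x'|,|\tilde w\cdot x'|\le2$ and $|(w-\tilde w)\cdot x'|\ge\|w-\tilde w\|_2/2$. Integrating over $x^1$ and using the independence of $V$ gives
$$\mu\big((H^w\triangle H^{\tilde w})\cap V\big)\ge\|w-\tilde w\|_2/C_1$$
for a universal $C_1$. Take a maximal $3C_1\epsilon$-separated set $\mathcal W$ in the ball of radius $1/2$. By comparing volumes, $|\mathcal W|\ge(6C_1\epsilon)^{-r}$. Since $D\ge\mu$ on $V$ in every problem, no output has error at most $\epsilon$ for two members of $\mathcal W$.

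*Counting.* Generate the training set from an infinite sequence of draws from $\mu$ by keeping the first $n$ that lie in $U$. A draw in $V$ is kept and annotated independently of $w$. By Wald's identity, the expected number of draws used outside $V$ is at most $2ne^{-k/2}$. It is thus at most $m=\lceil20ne^{-k/2}\rceil$ with probability at least $0.9$.

Call $w$ *good* if this happens and the learner succeeds. Each $w$ is good with probability at least $1/2$.

Fix the sequence and the randomness of the learner. For good $w$, the output is determined by which of the first $m$ draws outside $V$ lie in $H^w$. These are $m$ halfspace conditions on $w\in\mathbb R^r$, so they produce at most $\sum_{i\le r}\binom mi\le(e(m+r)/r)^r$ patterns. Distinct good members of $\mathcal W$ have distinct patterns. Taking expectations,
$$\tfrac12(6C_1\epsilon)^{-r}\le\big(e(m+r)/r\big)^r.$$
Hence $m+r\ge r/(12eC_1\epsilon)$, which gives the claim for $\epsilon\le1/C$. ∎

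### A.4. Proof of Theorem 5.2

The proof uses four lemmas. The first bounds from below the probability of avoiding many labels while keeping two affine functions near their means.

**Lemma A.2.** *Let $I$ be a set of labels. Let $\nu_0,\nu_1\le A\mu$ be probability measures, each satisfying $\sum_{i\in I}a_i(\cdot)/(1-a_i(\cdot))\le\kappa$. Let $\nu=(1-s)\nu_0+s\nu_1$ with $s\in[0,1]$. For affine $u_1,u_2$ and $w_1,w_2>0$,*
$$\mu\Big(f_i<0\ \ \forall i\in I,\quad|u_h-\mathbb E_\nu u_h|\le\frac{w_h}2\ \text{ for }h=1,2\Big)\ge\frac{e^{-\kappa}}A\prod_{h=1}^2\frac{w_h}{2e(\mathbb E_\nu|u_h|+w_h)}.$$

*Proof.* For $b=((b_i)_{i\in I},b'_1,b'_2)$, let
$$S_b=\{f_i\le b_i\ \forall i\in I,\ \ |u_h-b'_h|\le w_h/2\ \text{ for }h=1,2\},\qquad F(b)=\mu(S_b).$$
By (F1), $\log F$ is concave. Hyperplanes are null sets, so the probability in the lemma is $F(0,\mathbb E_\nu u_1,\mathbb E_\nu u_2)$. Its logarithm is concave in $s$, while the logarithm of the claimed bound is convex in $s$. It therefore suffices to treat $\nu\in\{\nu_0,\nu_1\}$.

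Let $X\sim\nu$. Choose $\lambda_i>0$ such that $Y_i=(1+\lambda_if_i(X))_+$ has mean $\alpha_i<1$. Let $Z_i$ be standard exponential and $V_h$ uniform on $[-1/2,1/2]$, all independent of each other and of $X$. Define a random vector $B$ by
$$B_i=\frac{Y_i+(1-\alpha_i)Z_i-1}{\lambda_i},\qquad B'_h=u_h(X)+w_hV_h.$$
Then $X\in S_B$ and $\mathbb EB=(0,\mathbb E_\nu u_1,\mathbb E_\nu u_2)$.

Let $\Pi$ be the following product measure on the vectors $b$. Coordinate $b_i$ has the law of $((1-\alpha_i)Z_i-1)/\lambda_i$. Coordinate $b'_h$ has density $e^{-|r|/L_h}/(2L_h)$, where $L_h=\mathbb E_\nu|u_h|+w_h$. The density of $(X,B)$ with respect to $\mu\otimes\Pi$ is at most $R$, where
$$\log R=\log A+\sum_{i\in I}\frac{Y_i}{1-\alpha_i}+\sum_h\Big(\log\frac{2L_h}{w_h}+\frac{|B'_h|}{L_h}\Big).$$
In particular $F(B)>0$ almost surely, and
$$\mathbb E\frac1{R\,F(B)}\le\int_{F(b)>0}\int\frac{\mathbf 1(x\in S_b)}{F(b)}\,d\mu(x)\,d\Pi(b)\le1.$$
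Two applications of Jensen's inequality, with $\mathbb E|B'_h|\le L_h$, give
$$-\log F(\mathbb EB)\le\mathbb E[-\log F(B)]\le\mathbb E\log R\le\log A+\sum_{i\in I}\frac{\alpha_i}{1-\alpha_i}+\sum_h\log\frac{2eL_h}{w_h}.$$
Let $\alpha_i\to a_i(\nu)$. ∎

Now fix a label $j$ and write
$$f=f_j,\quad H=H_j,\quad E_j=H\setminus\bigcup_{i\ne j}H_i,\quad\|v\|=\mathbb E_{\mu_j}|v|,\quad\sigma=\|f\|,\quad t=\frac1{2K}.$$
Thus $E_j$ consists of the instances whose only label is $j$. All statements below hold for every positive scaling of $f$.

Every number $a$ appearing in Definition 5.1 satisfies $1-a\ge1/K=2t$. Consequently
$$1-(1+t)a\ge(1-a)/2\ge t.\tag{5}$$
We also claim that every probability measure $\nu\le(1+t)D$ satisfies
$$\mathbb E_\nu f\le-t\sigma/e.\tag{6}$$
Indeed, let $\alpha=\mathbb E_D(1+\lambda f)_+$. Then $1+\lambda\mathbb E_\nu f\le(1+t)\alpha$ and $\alpha\ge\lambda\pi_j\sigma$. Whenever $(1+t)\alpha<1$, it follows that
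$$\mathbb E_\nu f\le-\big(1-(1+t)\alpha\big)\pi_j\sigma/\alpha.$$
Let $\alpha\to a_j(D)$, and use Eq. (5) and the bound $a_j(D)\le e\pi_j$ from Lemma A.1.

The next lemma is the main step. A perturbation that barely increases the score at either centroid must misclassify many instances of $E_j$.

**Lemma A.3.** *Let $\beta=e^{-CK}$. Suppose that an affine $v\not\equiv0$ satisfies*
$$\mathbb E_Dv\le\frac{\mathbb E_D|v|}{10K},\qquad\mathbb E_{\mu_j}v\le\frac{\|v\|}{10K}.\tag{7}$$
*Then $\mu_j\big(E_j\cap\{f+v\le-\beta\|v\|\}\big)\ge\beta\min(1,\|v\|/\sigma)$.*

*Proof.* For $P\in\{D,\mu_j\}$, consider the probability density
$$\varphi=1-\tfrac t2(\operatorname{sgn}v-\mathbb E_P\operatorname{sgn}v)\in[1-t,1+t]$$
with respect to $P$. Since $t\le1/2$ and $1/(10K)=t/5$, Eq. (7) gives
$$\mathbb E_P[\varphi v]=\big(1+\tfrac t2\mathbb E_P\operatorname{sgn}v\big)\mathbb E_Pv-\tfrac t2\mathbb E_P|v|\le-\tfrac t4\mathbb E_P|v|.$$
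Let $\nu_0$ and $\nu_1$ be the measures obtained in this way from $D$ and $\mu_j$. Both are at most $A\mu$ with $A=3/(2\mu(H))$. Reweighting multiplies each $a_i$ by at most $1+t$. By Eq. (5), Lemma A.2 therefore applies with $I=\{i:i\ne j\}$ and $\kappa=3K$.

Put $w_1=\frac{t^2}{80}\min(\|v\|,\sigma)$. By Eq. (6), $b_0=-\mathbb E_{\nu_0}f\ge t\sigma/3$. Since $f\ge0$ on $H$, we have $b_1=\mathbb E_{\nu_1}f\in[\sigma/2,3\sigma/2]$. Choose
$$s=\frac{b_0+w_1/2}{b_0+b_1}\in[t/5,1].$$
Then $\nu=(1-s)\nu_0+s\nu_1$ has $\mathbb E_\nu f=w_1/2$, and so $\mathbb E_\nu|f|\le2\mathbb E_\nu f_+\le3\sigma$. With $\omega=(1-s)\mathbb E_D|v|+s\|v\|$, we also have
$$\omega\ge t\|v\|/5,\qquad\mathbb E_\nu v\le-t\omega/4,\qquad\mathbb E_\nu|v|\le3\omega/2.$$

Apply Lemma A.2 with $u_1=f$, $u_2=v$ and $w_2=t\omega/4$. On the resulting set, all labels other than $j$ are absent, $0\le f\le w_1$, and $v\le-t\omega/8\le-t^2\|v\|/40$. So the set lies in $E_j\cap\{f+v\le-t^2\|v\|/80\}$. Its $\mu$-measure is at least
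$$\frac23\,\mu(H)\,e^{-3K}\cdot\frac{w_1}{8e\sigma}\cdot\frac{t}{16e}\ \ge\ \beta\,\mu(H)\min(1,\|v\|/\sigma).$$
Since also $\beta\le t^2/80$, the lemma follows. ∎

**Lemma A.4.** *Let $\theta=\epsilon/(C\log(1/\epsilon))$. If $v$ is affine and $\|v\|\le\theta\sigma$, then $\hat H=\{f+v\ge0\}$ satisfies $\mu(\hat H\triangle H)\le\epsilon\mu(H)$.*

*Proof.* By Eq. (6), $\mu(H)<1$. Take $\lambda$ from Lemma A.1(a) for $\mu$ and $f$. Integrating the tail gives $\sigma\le1/\lambda$, so $H'=\{f\ge-2\sigma\}$ has $\mu(H')\le e^2\mu(H)$. For $Q=\mu(\cdot\mid H')$, we have $\mathbb E_Q|f|\ge e^{-2}\sigma$, and (F3) gives $\mathbb E_Q|v|\le C\theta\sigma$.

On $\hat H\triangle H$ we have $|f|\le|v|$. By (F2) and (F3), for every $r>0$,
$$Q(\hat H\triangle H)\le Q(|f|\le r)+Q(|v|\ge r)\le Cr/\sigma+2e^{-r/(C\theta\sigma)}.$$
Choosing $r=C\theta\sigma\log(1/\theta)$ and the constant in $\theta$ large enough yields
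$$\mu\big((\hat H\triangle H)\cap H'\big)\le\epsilon\mu(H)/3.$$

It remains to bound $\mu(\hat H\setminus H')$. Let $z_m=\mu(\hat H\cap\{-2m\sigma\le f<-2(m-1)\sigma\})$ for $m\ge0$. We have $z_1\le\epsilon\mu(H)/3$. Markov's inequality gives $z_0\ge(1/2-\epsilon/3)\mu(H)\ge2z_1$. By (F1), $z_1\ge z_0^{1-1/m}z_m^{1/m}$ for $m\ge2$, so $z_m\le2^{1-m}z_1$. Hence
$$\mu(\hat H\setminus H')=\sum_{m\ge2}z_m\le z_1\le\epsilon\mu(H)/3.\qquad∎$$

Let $\hat D$ and $\hat{\mathbb E}$ denote the empirical measure and average. Let $\hat{\mathbb E}_j$ be the average over the $n_j$ sample points in $H_j$. Put $q=\beta\pi\theta$.

**Lemma A.5.** *If $n\ge n_0(K,\epsilon,\delta)$, then with probability at least $1-\delta$ the following hold for every label $j$ and every affine $u$.*

*(i) $|\hat D(A)-D(A)|\le\frac12\max(D(A),q)$ for $A=E_j\cap\{u\ge0\}$ and for $A=H_j\triangle\{u\ge0\}$. In particular, $n\pi_j/2\le n_j\le3n\pi_j/2$.*

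*(ii) $|\hat{\mathbb E}u-\mathbb E_Du|\le\mathbb E_D|u|/(20K)$ and $|\hat{\mathbb E}_ju-\mathbb E_{\mu_j}u|\le\|u\|/(20K)$.*

*(iii) $\hat{\mathbb E}f\le-\sigma/(14K)$.*

*Proof.* Since $\pi_i\le a_i(D)$, we have $c\pi\le\sum_i\pi_i\le K$. A union bound over the labels therefore adds at most $\log(K/\pi)+C$ to $\log(1/\delta)$. Part (i) follows from (F4).

For (ii), fix $u$ with $\mathbb E_D|u|=1$. Then $\mathbb E_{\mu_i}|u|\le1/\pi$ for all $i$. As $D\le\sum_i\pi_i\mu_i$, fact (F2) gives $\mathbb E_De^{|u|/L}\le2K$ with $L=C/\pi$. Put $M=2L\log(4KL)$. Splitting at $|u|=M$, for every integer $m\ge2$,
$$\mathbb E_D|u|^m\le M^{m-1}+m!\,(2L)^m e^{-M/(2L)}\,\mathbb E_De^{|u|/L}\le2\,m!\,M^{m-1}.$$
Bernstein's inequality gives
$$\Pr\big(|\hat{\mathbb E}u-\mathbb E_Du|>r\big)\le2e^{-nr^2/(10M)}\qquad(0<r\le1).$$
The unit sphere of the norm $\mathbb E_D|\cdot|$ on affine functions has a $1/2$-net of size at most $5^{d+1}$. The supremum of a seminorm on the sphere is at most twice its maximum on the net. Taking $r=1/(40K)$ proves the first inequality once $n\ge CK^2M(d+\log(1/\delta))$, which Eq. (3) ensures.

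Given $n_j$, the points in $H_j$ are independent draws from $\mu_j$. The same argument with $L=C$ proves the second inequality whenever $n_j\ge n\pi_j/2$.

For (iii), Eq. (6) gives $\mathbb E_Df\le-\sigma/(2eK)$. Hence $\mathbb E_D|f|=2\pi_j\sigma+|\mathbb E_Df|\le12K|\mathbb E_Df|$. By (ii), $\hat{\mathbb E}f\le\frac25\mathbb E_Df\le-\sigma/(14K)$. ∎

*Proof of Theorem 5.2.* Work on the event of Lemma A.5, which does not involve the annotation. Fix a valid annotation and a label $j$. By (iii), we may scale $f$ so that $\hat{\mathbb E}f=-1$. Then $f$ is feasible for Eq. (4), and the linear program has a solution $\hat f_j$.

Put $v=\hat f_j-f$. The normalization gives $\hat{\mathbb E}v=0$. Optimality gives
$$\sum_{x_i\in H}\hat f_j(x_i)\le\sum_i\hat f_j(x_i)_+\le\sum_if(x_i)_+=\sum_{x_i\in H}f(x_i),$$
so $\hat{\mathbb E}_jv\le0$. By (ii), Eq. (7) holds.

Suppose that $\|v\|>\theta\sigma$. By Lemma A.3, the set $E_j\cap\{\hat f_j\le-\beta\|v\|\}$ has $D$-measure at least $\beta\pi_j\theta\ge q$. By (i), it contains a sample point $x_i$. The only label of this point is $j$, so $\gamma_i=j$. This contradicts the constraint $\hat f_j(x_i)\ge0$.

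Hence $\|v\|\le\theta\sigma$, and Lemma A.4 gives Eq. (1). Finally, $D(\hat H_j\triangle H_j)\le\epsilon\pi_j$ and $q\le\epsilon\pi_j$, so (i) bounds the number of wrong pseudo-labels by $2\epsilon\pi_jn$. ∎

### A.5. Proof of Theorem 5.3

We keep the notation of Appendix A.4. Here $n$, $n_j$, $\hat{\mathbb E}$ and $\hat{\mathbb E}_j$ refer to the *clean sample*, which consists of the raw instances in $U$. Given $n$, these are independent draws from $D$. Since $\rho=\pi\mu(U)$, the assumptions give $N\mu(U)\ge2n_0(K,\epsilon,\delta/3)$. By a Chernoff bound and Lemma A.5, with probability at least $1-2\delta/3$ we have $n\ge N\mu(U)/2$ and (i)–(iii) hold.

*Effect of the mistakes.* Fix $u$ with $\mathbb E_\mu|u|=1$ and a set $S$ of $\lfloor\eta N\rfloor$ raw indices. By (F2),
$$\Pr\Big(\sum_{i\in S}|u(x_i)|>Cr\Big)\le2^{|S|}e^{-r}.$$
There are at most $(e/\eta)^{\eta N}$ such sets. Take a union bound over them and over a $1/2$-net, as in Lemma A.5. With probability at least $1-\delta/3$, for all affine $u$ and all $|S|\le\eta N$,
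$$\sum_{i\in S}|u(x_i)|\le C\Big(\eta N\log\frac e\eta+d+\log\frac1\delta\Big)\mathbb E_\mu|u|.$$
By (F3), $\mathbb E_\mu|u|\le(C/\rho)\min(\|u\|,\mathbb E_D|u|)$. Also $N\rho\le2n\pi_j$. If $S$ is the set of mistakes, the assumptions therefore give, for every $j$,
$$\sum_{i\in S}|u(x_i)|\le\frac{n\pi_j}{160KW}\min\big(\|u\|,\mathbb E_D|u|\big).\tag{8}$$

*Normalization.* The observed and clean samples differ only in $S$. By (iii) and Eq. (8) with $u=f$, the average of $f$ over the observed sample is negative. Scale $f$ to be feasible for Eq. (4), and put $v=\hat f_j-f$. The sum of $v$ over the observed sample is zero, so Eq. (8) gives $\hat{\mathbb E}v\le\mathbb E_D|v|/(160K)$. With (ii), this proves the first half of Eq. (7).

*Optimality.* Let $\Delta_i$ be the contribution of raw instance $i$ to the objective at $\hat f_j$ minus its contribution at $f$. It is zero for a discarded instance, and $\sum_i\Delta_i\le0$. Define
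$$\Gamma_i=v(x_i)\mathbf 1(x_i\in H)+W\big(-\hat f_j(x_i)\big)_+\mathbf 1(x_i\in E_j).$$
For $i\notin S$ we have $\Gamma_i\le\Delta_i$, because points of $E_j$ are reported as $j$ and points reported as $j$ have $f\ge0$. For $i\in S$, both $\Gamma_i$ and $-\Delta_i$ are at most $(1+W)|v(x_i)|\le2W|v(x_i)|$. Summing and using Eq. (8),
$$n_j\hat{\mathbb E}_jv+WG\le\frac{n\pi_j\|v\|}{40K},\qquad\text{where }G=\sum_{x_i\in E_j}\big(-\hat f_j(x_i)\big)_+.\tag{9}$$
Since $G\ge0$ and $n_j\ge n\pi_j/2$, we get $\hat{\mathbb E}_jv\le\|v\|/(20K)$. With (ii), this proves the second half of Eq. (7).

Moreover, $\hat{\mathbb E}_jv\ge-2\|v\|$ by (ii), and $n_j\le3n\pi_j/2$. So Eq. (9) gives $WG\le4n\pi_j\|v\|$.

Suppose that $\|v\|>\theta\sigma$. By Lemma A.3 and (i), at least $\beta\theta n\pi_j/2$ clean points of $E_j$ have $\hat f_j\le-\beta\|v\|$. Then $G\ge\beta^2\theta n\pi_j\|v\|/2$, and so $W\le8/(\beta^2\theta)$. This contradicts the lower bound on $W$. Hence $\|v\|\le\theta\sigma$ for every label, and Lemma A.4 completes the proof. ∎
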